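\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\bp}{\mathbf p}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1:} }

\title{Large Deviations and the Parisi Formula for\\ Gaussian Random Energy Models on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian Hamiltonians on $N$ Ising spins in which each term is a random table on an arbitrary set of spins, multiplied by a product of boundedly many other spins. The total variance is $O(N)$ and there is no deterministic external field. One formula of Parisi type gives the free energy of such a model and of all its bounded reweightings, up to $o(N)$, if and only if a weighted matching number of its hypergraph is $o(N)$. This covers the generalized random energy model with $N$ levels, its nonhierarchical version with $o(N)$ blocks, the Sherrington--Kirkpatrick model and their mixtures. Under the same condition, whenever the formula has a limit, the energies obey a large deviation principle almost surely.
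\end{abstract}

\section{Introduction}

The aim of this note is to decide which random energy models are solved by a Parisi formula. Jana and Rao \cite{JR} obtained the free energy of the random energy model (REM), of its generalization (GREM) \cite{D} and of the Bolthausen--Kistler model \cite{BK} from a large deviation principle (LDP) for the empirical measure of the energies. They divide the spins into a fixed number $n$ of blocks and attach a table of independent variables to each word in the blocks. They leave open how to formulate their results for $n=\infty$, and they doubt that their arguments reach the Sherrington--Kirkpatrick (SK) model.

Both questions lead to models in which every spin is its own block. Let $S$ be a finite set of \emph{words}. A word $s$ consists of a weight $a_s\ge0$ and two disjoint sets $A_s,B_s\subseteq\{1,\dots,N\}$. Put $[s]=A_s\cup B_s$. The \emph{word model} is
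\begin{equation}\label{model}
H_N(\si)=\sum_{s\in S}\sqrt{a_s}\;\xi\big(s,\si(B_s)\big)\prod_{i\in A_s}\si_i,
\qquad \si\in\{+1,-1\}^N,
\end{equation}
where $\si(B)$ is the restriction of $\si$ to $B$ and all the $\xi$ are independent standard Gaussians. The words may depend on $N$ in any way, provided that for a fixed integer $K$,
\begin{equation}\label{K}
|A_s|\le K,\qquad \sum_s a_s\le KN.
\end{equation}
Nothing is assumed about the sets $B_s$. The GREM has $A_s=\emptyset$ and the SK model has $B_s=\emptyset$. Define
\begin{equation}\label{kappa}
\kappa_N=\max_{\mathcal M}\ \sum_{e\in\mathcal M}\min\Big\{1,\sum_{s:\,[s]\cap V(\mathcal M)=e}a_s\Big\},
\end{equation}
where $\mathcal M$ runs over the families of disjoint pairs of sites and $V(\mathcal M)$ is the union of the pairs.

Our main result is Theorem \ref{main}. Under \eqref{K}, the variational formula \eqref{P}, which has one order parameter for each spin, gives the free energy of \eqref{model} and of all its bounded reweightings up to $o(N)$ \emph{if and only if} $\kappa_N=o(N)$. Thus the only obstruction is an extensive family of separate pair interactions, as in a lattice spin glass. The corresponding LDP is Theorem \ref{ldp}. For finitely many blocks, Theorem \ref{block} gives one rate function that covers both the SK model and the Gaussian zero field case of \cite{JR}.

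The two ends of this class have been studied by different methods. Moment computations and Gaussian comparison handle finitely many blocks \cite{BK,JR,KS}, continuous hierarchies \cite{BoK} and cyclic intervals of length proportional to $N$ \cite{CT}. The Parisi formula is due to Guerra \cite{G} and Talagrand \cite{T}. It was extended to several species in \cite{P}, and without convexity in \cite{CIM,BM,CHI}; see also \cite{Ho}. Graphs of large degree are treated in \cite{EA1,EA2}. Our functional is the site dependent form of the Hopf type formula of Chen, Issa and Mourrat \cite{CIM}. What is new here is the treatment of words of arbitrary length and geometry, together with a condition that is both necessary and sufficient.

Several tools come from earlier work. Concavity of the free energy in the variances is due to Chen, Ho and Issa \cite[Proposition 5.5]{CHI}; see also \cite{EA2}, where it is obtained by conditioning on replicas. We prove the version we need. Boursier and Mourrat \cite{BM} use log-concavity of the disorder, given a sampled configuration, to obtain concentration. Covering a set of gradients by $e^{o(N)}$ vectors is the method of Chatterjee and Dembo \cite{CD}. We start with one spin and then pass to larger systems.

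\section{One Spin Model}

Fix $k\ge1$. Let $\cQ$ be the cone of sequences $0\le q(0)\le\dots\le q(k-1)$, and put $\langle p,q\rangle=\frac1k\sum_jp(j)q(j)$. A \emph{path} is a member of $\cQ$ bounded by $1$. For $q\in\cQ$ let $v_j=q(j)-q(j-1)$, where $q(-1)=0$. With $z$ standard Gaussian, define
\[
R_jf(h)=\frac kj\log E\exp\Big(\frac jk f(h+\sqrt{v_j}\,z)\Big),\qquad
R^vf=(R_0R_1\cdots R_{k-1}f)(0),
\]
where $R_0f(h)=Ef(h+\sqrt{v_0}\,z)$. Let $c_m(h)=\frac1m\log(2\cosh mh)$, which decreases in $m$. Set
\[
\psi(q)=R^vc_1-\tfrac12q(k-1),\qquad
\Psi(p)=\sup_{q\in\cQ}\big\{\psi(q)+\tfrac12\langle p,q\rangle\big\}.
\]
The function $\Psi$ is convex and increasing in the path $p$, with values in $[\log2,\infty]$. The following bounds do not depend on $k$.

\begin{lem}\label{round}
Let $0<\eta\le1$ and let $p'$ be a path with $p'(j)=0$ for $j<\eta k$. Then $\Psi(p')\le\eta^{-1}\log2$. If also $p'\le p+\ep$ for a path $p$ and some $\ep>0$, then
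\[
\Psi(p')\le\Psi(p)+2\ep^{1/3}\eta^{-2}.
\]
\end{lem}

\begin{proof}
{\bf Step 1:} Write $\Psi(p)=\sup_v\{R^vc_1-L_p(v)\}$, where
\[
L_p(v)=\frac12\sum_jv_j\Big(1-\frac1k\sum_{l\ge j}p(l)\Big).
\]
Put $m_j=\max(j/k,\eta)$. Then $L_{p'}(v)\ge\frac12\sum m_jv_j$, and Jensen's inequality gives $R_jc_{m_j}\le c_{m_j}+\frac12m_jv_j$. Applying this for $j=k-1,\dots,0$ yields $\Psi(p')\le c_\eta(0)=\eta^{-1}\log 2$.

\step2 \emph{If $\sum v_j=Q$, then $R^vc_\eta-R^vc_1\le\eta^{-2}Q^{-1/2}$.}

Suppose that $f$ is even and convex and that $f-g\le u$, where $u$ is even and decreases on $[0,\infty)$. With $m=j/k$ and all functions evaluated at $h+\sqrt{v_j}z$,
\[
R_jf-R_jg\le E[e^{mf}u]/E[e^{mf}]\le Eu.
\]
The first inequality is Jensen's. The second holds because $f$ and $u$ are oppositely monotone in $|h+\sqrt{v_j}z|$. The functions $R_jf$ and $Eu$ have the properties assumed of $f$ and $u$, so the bound can be iterated. Start from $c_\eta-c_1\le u(h)=\eta^{-1}e^{-2\eta|h|}$ and use $Eu(\sqrt Qz)\le Q^{-1/2}\int u$.

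\step3 Let $Q=\ep^{-2/3}$. Given $v$, let $v'$ consist of its first $Q$ units of variance, or of all of it if $\sum v_j\le Q$. Integrate out the remaining variance as in Step 1 and then apply Step 2. This gives
\[
R^vc_1-L_{p'}(v)\le R^{v'}c_1+\eta^{-2}Q^{-1/2}-L_{p'}(v').
\]
Finally, $L_{p'}(v')\ge L_p(v')-\ep Q/2$.
\end{proof}

The paths with values $0$ and $1$ are those of the GREM. For $m\in\{\frac1k,\dots,1\}$,
\begin{equation}\label{zeroone}
p(j)=1\{j\ge mk\}\quad\text{has}\quad\Psi(p)=\frac{\log2}m.
\end{equation}
The lemma gives one inequality. For the other, when $m<1$, put all the variance at level $mk$ and let it tend to infinity. In the same way, $\Psi(p)=\infty$ for $p\equiv1$.

\section{Stationary Models}

Write $x_A=\prod_{i\in A}x_i$, and let $\si\tau$ be the coordinatewise product. A \emph{covariance} is a polynomial $\Xi(x)=\sum_Ab_Ax_A$ with all $b_A\ge0$. If the $g_A$ are independent standard Gaussians, then $H(\si)=\sum_A\sqrt{b_A}\,g_A\si_A$ satisfies $EH(\si)H(\tau)=\Xi(\si\tau)$. A set $A$ may be repeated in this representation. Put $F(\Xi)=E\log\sum_\si e^{H(\si)}$. For paths $p_1,\dots,p_N$ write $\bp(j)=(p_i(j))_{i\le N}$, and define
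\begin{equation}\label{P}
\cP(\Xi,\bp)=\sum_{i=1}^N\Psi(p_i)+\frac1{2k}\sum_{j=0}^{k-1}\big[\Xi(\one)-\Xi(\bp(j))\big],
\qquad \cP(\Xi)=\inf_{k,\bp}\cP(\Xi,\bp).
\end{equation}

We also need systems with $k$ levels. A \emph{chain} is a sequence $\Xi_0,\dots,\Xi_{k-1}$ whose increments $\Xi_j-\Xi_{j-1}=\sum_A b_{A,j}x_A$ are covariances, where $\Xi_{-1}=0$. Now let $H(\si)=\sum_{A,j}\sqrt{b_{A,j}}\,g_{A,j}\si_A$, and let $E_j$ integrate out the variables of level $j$. Define
\[
X_{k-1}=\log\sum_\si e^{H(\si)},\qquad X_{j-1}=\frac kj\log E_je^{jX_j/k},\qquad
\Phi=EX_0-\tfrac12\Xi_{k-1}(\one).
\]
A constant chain has $\Phi=F(\Xi)-\frac12\Xi(\one)$, and the one spin chain $q(j)x_1$ has $\Phi=\psi(q)$.

Let $\bP$ be the law of $(g,\si)$ with density $\exp(H(\si)-\frac1k\sum_lX_l)$ relative to Gaussian measure times counting measure. Given the levels $0,\dots,j$, the remaining variables have density
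\begin{equation}\label{cond}
\exp\Big(H(\si)-\frac1k\sum_{l>j}X_l-\frac{j+1}kX_j\Big).
\end{equation}
Indeed, \eqref{cond} is the product of $e^{H(\si)-X_{k-1}}$ and the transition densities $e^{l(X_l-X_{l-1})/k}$, $l>j$. Let $M_A(j)$ be the conditional mean of $\si_A$. For $t\le j$, the recursion gives $\partial X_j/\partial g_{A,t}=\sqrt{b_{A,t}}M_A(j)$.

Take two copies of $(g,\si)$ that share the levels $0,\dots,j$ and are conditionally independent given these. Call their configurations $\si$ and $\tau$, and let $\nu_j$ be the law of $r=\si\tau$. We shall use four facts.

\medskip
(A) Since $M_A$ is a martingale, $\nu_j(r_A)=\bE M_A(j)^2$ is nonnegative and increases in $j$.

(B) Gaussian integration by parts gives
\begin{equation}\label{ibp}
\bE[\si_Ag_{A,t}]=\sqrt{b_{A,t}}\Big(1-\frac1k\sum_{l\ge t}\nu_l(r_A)\Big).
\end{equation}
The left side is the derivative of $EX_0$ in $\sqrt{b_{A,t}}$. Hence $\Phi$ is $C^1$ on the cone of chains, and its derivative in the direction $(D_j)$ is $-\frac1{2k}\sum_j\nu_j(D_j)$.

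(C) For a sum of chains on disjoint sets of sites, $\Phi$ is additive and $\nu_j$ is a product.

(D) Under $\bP$, the vector $\tilde g=(\si_Ag_{A,j})$ satisfies $\bE e^{u\cdot(\tilde g-\bE\tilde g)}\le e^{|u|^2/2}$ for all $u$. To see this, note that each $X_l$ is convex in $g$ and unchanged by $g_{A,j}\mapsto\si_Ag_{A,j}$. So $\tilde g$ has a log-concave density relative to the standard Gaussian measure, and so do its exponential tilts. By the Brascamp--Lieb inequality \cite{BL}, $u\cdot\tilde g$ has variance at most $|u|^2$ under each tilt.

\begin{thm}\label{concave}
The function $\Phi$ is concave on chains. For two chains, let $D_j=\Xi'_j-\Xi_j$ and $\|D\|=\max_{j,r}|D_j(r)|$. Then
\[
-2\|D\|^2\le\Phi(\Xi')-\Phi(\Xi)+\frac1{2k}\sum_j\nu_j(D_j)\le0,
\]
where the $\nu_j$ belong to $\Xi$.
\end{thm}

\begin{proof}
{\bf Step 1:} On any cube, let $W$ be the sum of two independent fields. The first is centered Gaussian, with covariance $C+tD$ for $0\le t\le1$. The second is a linear function of independent variables with log-concave densities, and its law is translation invariant. \emph{Then $f(t)=E\log\sum e^W$ satisfies $-4\|D\|^2\le f''\le0$.}

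Let $\langle\cdot\rangle$ be the Gibbs average over replicas $\si^1,\si^2,\dots$, and write $D_{12}=D(\si^1\si^2)$. Two integrations by parts give
\[
f''=-\tfrac12E\langle D_{12}^2-4D_{12}D_{13}+3D_{12}D_{34}\rangle,
\]
and the lower bound follows. Now fix $\si,\tau$ and put $u(\rho)=D(\si\rho)-D(\tau\rho)$. The function
\[
y\mapsto E\Big[e^{W(\si)+W(\tau)}\Big(\sum_\rho e^{W(\rho)+yu(\rho)}\Big)^{-2}\Big]
\]
is a marginal of a log-concave function, so it is log-concave by Pr\'ekopa's theorem \cite{BL}. It is even, because translation by $\si\tau$ exchanges $\si$ with $\tau$ and changes the sign of $u$. Its second derivative at $0$ is therefore nonpositive. Summing over $\si,\tau$ gives
\[
E\big\langle6(D_{13}-D_{23})(D_{14}-D_{24})-2(D_{13}-D_{23})^2\big\rangle\le0.
\]
The left side equals $8f''$.

\step2 Adjoin spins $\alpha=(\alpha_1,\dots,\alpha_{k-1})$, with $\alpha_j\in\{\pm1\}^{n_j}$. For each $(\alpha_1,\dots,\alpha_j)$ take an independent copy of level $j$ and an independent standard Gumbel variable $G(\alpha_1,\dots,\alpha_j)$. Step 1 applies to
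\[
W(\alpha,\si)=H^\alpha(\si)+\sum_{j=1}^{k-1}\frac kjG(\alpha_1,\dots,\alpha_j).
\]
Its Gaussian part has covariance $\Xi_j(\si\tau)$ when $\alpha$ and $\alpha'$ have exactly $j$ initial entries in common.

Recall that $\max_i(w_i+G_i/m)$ has the law of $\frac1m\log\sum_i e^{mw_i}+G/m$. So, up to a constant, $E\log\sum e^W=E\max[W+G(\alpha,\si)]$ with fresh Gumbel variables. The maximum of $H^\alpha(\si)+G(\alpha,\si)$ over $\si$ is $X^\alpha_{k-1}$ plus an independent Gumbel variable. Suppose we have reached $X_j^\alpha+\frac k{j+1}G'_\alpha$. Adding $\frac kjG(\alpha_1,\dots,\alpha_j)$ and maximizing over $\alpha_j$ gives, up to a constant,
\[
\frac kj\log\Big(2^{-n_j}\sum_{\alpha_j}\exp\Big[\frac jkX_j^\alpha+\frac j{j+1}G'_\alpha\Big]\Big)+\frac kjG''.
\]
Since $Ee^{jG/(j+1)}<\infty$, the first term tends to $X_{j-1}^\alpha$ plus a constant as $n_j\to\infty$, by the law of large numbers. The convergence holds in $L^1$, as Jensen's inequality controls the lower tail and Markov's the upper tail.

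Letting $n_{k-1},\dots,n_1\to\infty$ in this order, we obtain $EX_0$ up to constants that do not depend on the chain. Thus along the segment from $\Xi$ to $\Xi'$, the function $\Phi$ is concave and $\Phi+2\|D\|^2t^2$ is convex. Now use (B).
\end{proof}

\begin{thm}\label{upper}
For every chain $\Xi$ and path $p$, we have $\Phi(\Xi)\le\Psi(p)+\Phi(\Xi^p)$, where $\Xi^p_j=\Xi_j(p(j),x_2,\dots,x_N)$ is a chain on $N-1$ spins. Consequently
\begin{equation}\label{allsites}
\Phi(\Xi)\le\sum_i\Psi(p_i)-\frac1{2k}\sum_j\Xi_j(\bp(j)),
\end{equation}
and $F\le\cP$ for every covariance.
\end{thm}

\begin{proof}
Assume $\Psi(p)<\infty$ and take $\delta>0$. Let $q$ maximize $\psi(q)+\frac12\langle p-\delta,q\rangle$ on $\cQ$, and let $p^q(j)=\nu_j(r_1)$ in the one spin model $q$. By (B),
\begin{equation}\label{kkt}
\langle p-\delta-p^q,b\rangle\le0\quad\text{for }b\in\cQ,\text{ with equality at }b=q.
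\end{equation}
Apply Theorem \ref{concave} at the chain $q(j)x_1+\Xi^p_j$. For this chain, $b(j)=\nu_j(\partial_1\Xi_j)$ belongs to $\cQ$ by (A). Using (C),
\[
\Phi(\Xi)\le\psi(q)+\Phi(\Xi^p)+\tfrac12\langle p^q,q\rangle+\tfrac12\langle p-p^q,b\rangle.
\]
By \eqref{kkt} this is at most $\Psi(p)+\Phi(\Xi^p)+\frac\delta2\langle1,b\rangle$. Let $\delta\to0$. Removing the spins one by one leaves a chain of constants, whose $\Phi$ is given by (B). This proves \eqref{allsites}.
\end{proof}

For the opposite inequality we add a weak random field at each level. Whatever the interaction, this controls $e^{o(N)}$ linear functions of $r$ simultaneously at most levels.

\begin{thm}\label{conc}
Let $\Xi$ be a covariance and $k\ge3$. Let the $\nu_j$ belong to the chain $\Xi^*_j=\Xi+(j+1)k^{-2}\sum_ix_i$, and put $p_i(j)=\nu_j(r_i)$. Then
\begin{equation}\label{lower}
F(\Xi)\ge\sum_i\Psi(p_i)+\frac1{2k}\sum_j\big[\Xi(\one)-\nu_j(\Xi)\big]-\frac N{2k}.
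\end{equation}
For $j\le k-3$ and every finite nonempty $\mathcal C\subset[-1,1]^N$,
\begin{equation}\label{max}
\nu_j\Big(\max_{c\in\mathcal C}c\cdot(r-\bp(j))\Big)\le2\sum_i\sqrt{p_i(j+1)-p_i(j)}+2k^3\sqrt{N\log|\mathcal C|}.
\end{equation}
\end{thm}

\begin{proof}
{\bf Step 1:} Apply Theorem \ref{concave} at $\Xi^*$, with $\Xi'_j=\sum_iq_i(j)x_i$. Taking the supremum over the $q_i$ gives
\[
\sum_i\Psi(p_i)\le\Phi(\Xi^*)+\frac1{2k}\sum_j\nu_j(\Xi_j^*).
\]
By (A) and (B), $\Phi(\Xi^*)\le F(\Xi)-\frac12\Xi(\one)$. Also $\nu_j(\Xi^*_j)\le\nu_j(\Xi)+N/k$. This proves \eqref{lower}.

\step2 Consider the two copies that define $\nu_j$, and mark the second by a prime. Write the added field of the first copy at level $t$ as $\frac1k\sum_iz_{i,t}\si_i$. The joint density is that of $\bP$ times \eqref{cond} for the second copy. For $t\ge j$, the derivative of its logarithm in $z_{i,t}$ is $1/k$ times
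\[
\si_i-\frac1k\sum_{l\ge t}M_i(l)+1\{t=j\}\Big(\tau_i-\frac1k\sum_{l>j}M_i'(l)-\frac{j+1}kM_i(j)\Big).
\]
Put
\[
Y_i=k\si_i\big(z_{i,j}-(j+3)z_{i,j+1}+(j+2)z_{i,j+2}\big),\qquad
\Delta_i=\si_i\big(M_i(j+1)-M_i(j)\big).
\]
For any vector $c$ that depends only on $(\si,\tau)$, integration by parts gives
\[
\bE[c_iY_i]=\bE\Big[c_i\Big(r_i-\frac1k\sum_{l>j}\si_iM'_i(l)+\frac{j+2}k\Delta_i\Big)\Big].
\]
Both $r_i$ and $\si_iM'_i(l)$ have mean $p_i(j)$. Using the identity with $c_i=1$ to center it, we get
\begin{equation}\label{identity}
\begin{split}
\bE\,c\cdot(r-\bp(j))={}&\frac1k\sum_{l>j}\bE\,c\cdot(\si M'(l)-\bp(j))\\
&+\bE\,c\cdot(Y-\bE Y)-\frac{j+2}k\,\bE\,c\cdot(\Delta-\bE\Delta).
\end{split}
\end{equation}

\step3 Let $c=c(r)$ attain the maximum in \eqref{max}, and let $\beta$ be the left side of \eqref{max}. For $l>j$, draw $\tilde\tau$ afresh from the conditional law of $\tau$ given the levels $0,\dots,l$ of the second copy. Then $\si\tilde\tau$ again has law $\nu_j$. Hence
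\[
\bE\,c\cdot(\si M'(l)-\bp(j))=\bE\,c\cdot(\si\tilde\tau-\bp(j))\le\beta.
\]
By (D), for each fixed $c\in\mathcal C$ the variable $c\cdot(Y-\bE Y)$ is sub-Gaussian with variance parameter $2k^4N$. The expected maximum over $\mathcal C$ is thus at most $2k^2\sqrt{N\log|\mathcal C|}$. Finally, $\bE\Delta_i^2=p_i(j+1)-p_i(j)$. There are $k-1-j$ values of $l$, so \eqref{identity} yields
\[
\frac{j+1}k\,\beta\le2k^2\sqrt{N\log|\mathcal C|}+\frac{j+2}k\sum_i\sqrt{p_i(j+1)-p_i(j)}.
\]
This implies \eqref{max}.
\end{proof}

\section{Word Models}

The model \eqref{model} has covariance
\[
\Xi=\sum_sa_sT_s,\qquad T_s(x)=\prod_{i\in A_s}x_i\prod_{i\in B_s}\frac{1+x_i}2.
\]
A \emph{bounded reweighting} replaces $a_s$ by $\lambda_{N,s}a_s$, where $\lambda_{N,s}\ge0$ and $\sup_{N,s}\lambda_{N,s}<\infty$.

\begin{thm}\label{main}
For a sequence of word models satisfying \eqref{K}, the following are equivalent.
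\begin{enumerate}
\item[(a)] $\kappa_N=o(N)$.
\item[(b)] For every bounded reweighting, with covariances $\Xi_N$, we have $F(\Xi_N)=\cP(\Xi_N)+o(N)$.
\end{enumerate}
\end{thm}

In view of \eqref{lower}, the main task is to replace $\nu_j(\Xi)$ by the value of $\Xi$ at a point close to $\bp(j)$. Condition (a) enters only through the next lemma.

\begin{lem}\label{cover}
Assume \eqref{K} and $\kappa_N=o(N)$, and fix constants $L_1,C_1$. For each $N$, let $U$ be a set of sites and $S'$ a set of words such that
\[
|[s]\cap U|\le L_1\quad(s\in S'),\qquad \sum_{s\in S':\,i\in[s]}a_s\le C_1\quad(i\in U).
\]
Put $s^\circ=A_s\cup([s]\cap U)$. Let $\phi_{s,i}$ be multilinear in the coordinates $s^\circ\setminus\{i\}$ and bounded by $1$ in absolute value on the cube. Define
\[
c_i(r)=\sum_{s\in S':\,i\in[s]}a_s\,\phi_{s,i}(r)\,1\{r=1\text{ on }[s]\setminus s^\circ\},\qquad i\in U.
\]
Then there are $e^{o(N)}$ vectors such that every $c(r)$, $r\in\{\pm1\}^N$, is within $\ell^1$ distance $o(N)$ of one of them.
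\end{lem}

\begin{proof}
We estimate $c(r)$ from a small sample of $D=\{j:r_j=-1\}$. Fix $0<\delta<\frac16$. All words below belong to $S'$.

\step1 \emph{There is a finitely supported $h$ on $\{0,1,\dots\}$ such that, for all $n\ge0$,}
\[
|Eh(\mathrm{Bin}(n,\delta))-1\{n=0\}|\le\delta.
\]
Indeed, suppose that $\mu\in\ell^1$ annihilates each of the sequences $n\mapsto P(\mathrm{Bin}(n,\delta)=t)$. Then $\sum_n\mu_n(1-\delta+\delta z)^n=0$ for $|z|<1$, so $\mu=0$. By Hahn--Banach, their span is dense in the space of sequences tending to zero. Such approximate inverses also occur in population recovery \cite{MS}.

Put $C_2=\|h\|_\infty(2/\delta)^{L_1+K}$. Choose an integer $L_2$ such that $P(h(\mathrm{Bin}(n,\delta))\ne0)\le\delta/C_2$ for all $n\ge L_2-L_1-K$.

\step2 Start with $D_1=D$ and $D_0=\emptyset$. Move a site $j$ from $D_1$ to $D_0$ whenever the words with $j\in[s]$ and $|[s]\cap D_1|\le L_2$ have total weight above $KL_2/\delta$. Each move lowers $\sum a_s\min(L_2,|[s]\cap D_1|)$ by that weight. So the process stops with $|D_0|\le\delta N$.

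For distinct $i\in U$ and $j\in D_1$, let $b_{ij}$ be the weight of the words with $i,j\in[s]$ and $|[s]\cap D_1|\le L_2$. The row and column sums of $(b_{ij})$ are bounded by a constant $C_3\ge1$, independent of $N$ and $r$. We claim that
\begin{equation}\label{square}
\sum_{i,j}b_{ij}^2\le8C_3^2(L_1+L_2)\kappa_N.
\end{equation}
Pick each $(i,j)$ independently with probability $b_{ij}/(4C_3(L_1+L_2))$. Let $\mathcal M$ consist of the picked pairs that meet no other picked pair. A word counted in $b_{ij}$ has at most $L_1+L_2$ sites in $U\cup D_1$. Hence, given that $(i,j)$ is picked, with probability at least $\frac12$ no other picked pair meets $[s]$. In that case $\{i,j\}\in\mathcal M$ and $[s]\cap V(\mathcal M)=\{i,j\}$. Since $\min(1,b)\ge b/C_3$ for $0\le b\le C_3$, taking expectations in \eqref{kappa} proves \eqref{square}.

\step3 Let $D'$ contain each point of $D_1$ independently with probability $\delta$. Let $\hat r_j$ be $-1$ on $D_0$, $1-2/\delta$ on $D'$ and $1$ elsewhere, so that $E\hat r=r$. Put
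\[
\hat c_i=\sum_{s:\,i\in[s]}a_s\,\phi_{s,i}(\hat r)\,1\{D_0\cap([s]\setminus s^\circ)=\emptyset\}\,h\big(|D'\cap([s]\setminus s^\circ)|\big).
\]
This vector depends only on $(D_0,D')$. Each summand is bounded by $C_2a_s$. Its two random factors are independent, so its mean is within $\delta a_s$ of the corresponding summand of $c_i(r)$.

A summand with $|[s]\cap D_1|>L_2$ has expected absolute value at most $\delta a_s$. The sum of the other summands changes by at most $2C_2b_{ij}$ when the choice at $j$ is changed, and it does not depend on the choice at $i$. By the Efron--Stein inequality, its variance is at most $C_2^2\sum_jb_{ij}^2$. With \eqref{square},
\[
E\|\hat c-c(r)\|_1\le3\delta C_1N+C_2\Big(N\sum_{i,j}b_{ij}^2\Big)^{1/2}\le3\delta C_1N+o(N),
\]
uniformly in $r$. So some $D'$ has $|D'|\le3\delta N$ and $\|\hat c-c(r)\|_1\le9\delta C_1N+o(N)$. There are at most $\exp(O(\delta\log\frac1\delta)N)$ such pairs $(D_0,D')$. Let $\delta$ tend to zero slowly with $N$.
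\end{proof}

\begin{proof}[Proof that (a) implies (b)]
A bounded reweighting preserves (a), and preserves \eqref{K} with a larger $K$. So we may take $\lambda=1$. By Theorem \ref{upper}, only a lower bound on $F$ is needed.

Fix an integer $n\ge2$, then $0<\ep<1$, then a multiple $k\ge4n$ of $n$. Take $\nu_j$ and $p_i$ from Theorem \ref{conc}. Divide the levels into $n$ consecutive groups of equal size. Each group has at least $k/(2n)$ levels $j\le k-3$, and the increments of each $p_i$ add up to at most $1$. By Cauchy--Schwarz, we can select one level in each group at which the first term on the right of \eqref{max} is at most $\theta N$, where $\theta=3\sqrt{n/k}$.

In Steps 1--3, fix a selected level $j$ and write $\nu=\nu_j$, $y=\bp(j)$ and $U_0=\{i:y_i\le1-\ep\}$.

\step1 \emph{Long words.} Put $L=k^7$. Choose a maximal disjoint family of $L$-element subsets of $U_0$, on each of which $r\equiv1$ with $\nu$-probability at least $\ep$. Suppose there are $t$ of them. Apply \eqref{max} to the indicators of their $2^t\le2^{N/L}$ unions. This gives
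\[
\ep^2tL\le(\theta+2k^{-1/2})N.
\]
Let $U_1$ be what remains of $U_0$ when these sets are deleted. Call $s$ \emph{long} if $|B_s\cap U_1|\ge L$. By maximality, $\nu(|T_s|)\le\ep$ for a long word. So long words contribute at most $K\ep N$ to $\nu(\Xi)$. Let $S'$ be the set of the other words, and put $\Xi'=\sum_{s\in S'}a_sT_s$.

\step2 \emph{Overloaded sites.} Start with $U=U_1$, and delete a site $i$ from $U$ whenever
\[
\sum_{s\in S':\,i\in[s]}\frac{a_s}{|[s]\cap U|}>k^{1/4}.
\]
Each deletion lowers $\sum_{s\in S'}a_s\sum_{m=1}^{|[s]\cap U|}1/m$ by the left side. At the end, therefore, $|U_0\setminus U|\le\gamma N$, where
\[
\gamma=\ep^{-2}(\theta+2k^{-1/2})+K(1+\log(L+K))k^{-1/4}.
\]

\step3 \emph{The remaining words.} Let $r^t$ equal $(1-t)r+ty$ on $U$ and $r$ elsewhere. Let $c_i(r)=\int_0^1\partial_i\Xi'(r^t)\,dt$ for $i\in U$, and $c_i=0$ otherwise. Then
\[
\Xi'(r)=\Xi'(r^1)+c(r)\cdot(r-y).
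\]
Let $\tilde y$ equal $y$ on $U$ and $1$ elsewhere. The factors of $T_s(r^1)$ at sites of $U$ are nonnegative, and the others lie in $[-1,1]$. Hence $\Xi'(r^1)\le\Xi(\tilde y)$.

Each factor of $T_s(r^t)$ at a site of $U$ has absolute value at most $1-\ep t/2$. Since $\int_0^1(1-\ep t/2)^{m-1}dt\le2/(\ep m)$, Step 2 gives $|c_i|\le2k^{1/4}/\ep$. Moreover, $c$ has the form in Lemma \ref{cover}, with $L_1=L+K$ and $C_1=L_1k^{1/4}$. Truncate the coordinates of the covering vectors at $\pm2k^{1/4}/\ep$, rescale them, and apply \eqref{max}. We obtain
\begin{equation}\label{factor}
\nu_j(\Xi)\le\Xi(\tilde y)+\gamma'N+o(N),\qquad\gamma'=K\ep+2k^{1/4}\theta/\ep.
\end{equation}

\step4 \emph{The paths.} Let $V$ be the union of the sets $U_0\setminus U$ over the $n$ selected levels. Put $p_i'(j)=0$ for $j<k/n$. For the other $j$, put $p_i'(j)=1$ if $i\in V$ or $p_i(j)>1-\ep$, and $p'_i(j)=p_i(j)$ otherwise. These are paths, and Lemma \ref{round} gives
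\[
\sum_i\Psi(p_i')\le\sum_i\Psi(p_i)+n^2(2\ep^{1/3}+\gamma)N.
\]
If $j\ge2k/n$, there is a selected level between $j-2k/n$ and $j$, and $\bp'(j)$ dominates its vector $\tilde y$. By \eqref{factor} and (A),
\[
\Xi(\bp'(j))\ge\nu_{j-2k/n}(\Xi)-\gamma'N-o(N).
\]
Sum over $j$ and use \eqref{lower}:
\[
\cP(\Xi,\bp')\le F(\Xi)+N\Big[\frac1{2k}+n^2(2\ep^{1/3}+\gamma)+\frac{\gamma'}2+\frac Kn\Big]+o(N).
\]
Choose $\ep$ small and then $k$ large. For all large $N$, we have found paths that vanish for $j<k/n$ and satisfy
\begin{equation}\label{nearopt}
\cP(\Xi,\bp')\le F(\Xi)+(K+1)N/n.
\end{equation}
Since $n$ is arbitrary, (b) follows.
\end{proof}

\begin{proof}[Proof that (b) implies (a)]
Let $T(x_1,x_2)=f_1(x_1)f_2(x_2)$, where each $f_i(x)$ is $x$ or $(1+x)/2$. We call these the four \emph{types}. Let $\lambda\ge\frac14$ be the coefficient of $x_1x_2$ in $T$. In Steps 1 and 2, we fix $Q>0$ and let $w\in\cQ$ satisfy $w\le Q$ and $\langle w,1\rangle\ge Q/2$. The positive constants $\delta_1,\delta_2,\delta_3$ depend only on $Q$, and in particular not on $k$.

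\step1 \emph{For the two spin chain $w(j)T$, the numbers $d(j)=\nu_j(r_1r_2)-\nu_j(r_1)\nu_j(r_2)$ satisfy $\lambda\langle w,d\rangle\ge\delta_2$.}

By (D) and \eqref{ibp}, the total coefficient in $H$ of each of $\si_1,\si_2,\si_1\si_2$ has second moment at most $Q+Q^2$ under $\bP$. So, with probability at least $\frac12$, all four Gibbs weights are bounded below in terms of $Q$. Therefore $\nu_j(r_A)\le\nu_{k-1}(r_A)\le1-\delta_1$ for $A\ne\emptyset$.

Let $J$ be the coefficient of $\si_1\si_2$ accumulated over the levels $0,\dots,j$, and put $u=\lambda w(j)$. By \eqref{ibp}, Cauchy--Schwarz and (D),
\[
\delta_1u\le\bE[\si_1\si_2J]=\bE[M_{\{1,2\}}(j)J]\le\sqrt{\nu_j(r_1r_2)(u+u^2)}.
\]
Thus $\nu_j(r_1r_2)\ge\delta_1^2u/(1+u)$.

If $T=x_1x_2$, then $\nu_j(r_1)=0$, since flipping both spins preserves $H$. Otherwise, say, $f_2(x)=(1+x)/2$. Then $T$ is invariant under the automorphism $(r_1,r_2)\mapsto(r_1r_2,r_2)$, so $\nu_j(r_1)=\nu_j(r_1r_2)$. In either case $d(j)\ge\delta_1\nu_j(r_1r_2)$. At least a third of the levels have $w(j)\ge Q/4$, and the claim follows.

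\step2 \emph{For all paths $p_1,p_2$,}
\begin{equation}\label{gap}
\Phi(wT)\le\Psi(p_1)+\Psi(p_2)-\tfrac12\langle w,T(p_1,p_2)\rangle-\delta_3.
\end{equation}
For $0\le t\le1$, let $\varphi(t)$ be $\Phi$ of the four spin chain
\[
w(j)\Big[(1-t)\big(T(x_1,x_2)+T(x_3,x_4)\big)+t\big(T(x_1,x_4)+T(x_3,x_2)\big)\Big].
\]
By (B) and (C), $\varphi(0)=2\Phi(wT)$ and $\varphi'(0)=\lambda\langle w,d\rangle$. Theorem \ref{concave} gives $\varphi(t)\ge2\Phi(wT)+\delta_2t-32Q^2t^2$. On the other hand, \eqref{allsites} with $p_3=p_1$ and $p_4=p_2$ gives
\[
\varphi(t)\le2\Psi(p_1)+2\Psi(p_2)-\langle w,T(p_1,p_2)\rangle.
\]
A small $t$ yields \eqref{gap}.

\step3 Suppose that $\kappa_N\ge cN$ along a subsequence, with $c>0$. In an optimal $\mathcal M$, there are $t\ge cN/2$ pairs $e$ for which the words with $[s]\cap V(\mathcal M)=e$ have weight at least $c$. For each of these pairs, keep only those of its words whose factor on $e$ is of the heaviest type $T^e$. Rescale them to total weight $Q=224/c$, and give all other words weight zero. This is a bounded reweighting. Call its covariance $\Xi$.

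Using \eqref{zeroone} with $m=\frac18$ at every site, we have $\cP(\Xi)\le8N\log2+tQ/16$. Take any $\bp$ with $\cP(\Xi,\bp)\le\cP(\Xi)+1$. Let $O$ be the set of sites outside the $t$ pairs. Substituting the paths at these sites turns $\Xi$ into a chain $\sum_ew^e(j)T^e$, with $w^e\in\cQ$ and $w^e\le Q$. Since $\Psi\ge0$,
\[
\sum_e\big(Q-\langle w^e,1\rangle\big)\le2\cP(\Xi,\bp)\le tQ/4.
\]
So at least $t/2$ pairs have $\langle w^e,1\rangle\ge Q/2$. By Theorem \ref{upper} and (C),
\[
F(\Xi)\le\tfrac12\Xi(\one)+\sum_{i\in O}\Psi(p_i)+\sum_e\Phi(w^eT^e).
\]
Apply \eqref{gap} to those pairs and \eqref{allsites} to the rest. The result is $F(\Xi)\le\cP(\Xi,\bp)-\delta_3t/2$. Hence $\cP(\Xi)-F(\Xi)\ge c\delta_3N/4$ along the subsequence, and (b) fails.
\end{proof}

Here are some consequences. The quantity $\kappa_N$ is subadditive, so any fixed finite sum of models satisfying (a) also satisfies (a). We assume \eqref{K} throughout.

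For the GREM the sets $[s]$ are nested, and $\kappa_N\le1$ for any number of levels. In the Bolthausen--Kistler model the words are unions of blocks. Distinct pairs that contribute to \eqref{kappa} meet distinct blocks, so $o(N)$ blocks suffice. Suppose next that the sets $[s]$ are cyclic intervals of length at least $L$, as in the NK model \cite{CT}. Choose one interval for each contributing pair. No site lies in three of them, so $\kappa_N\le2N/L$, and $L\to\infty$ suffices.

For two spin interactions on a graph, $\kappa_N\le\frac N2\max_ea_e$. This covers the SK model and graphs with uniformly small weights. The couplings may also be random energies themselves. For example,
\[
N^{-1/2}\sum_{i<j}\xi\big(ij,(\si_1,\dots,\si_{b(i,j)})\big)\si_i\si_j
\]
has $\kappa_N\le2$ for any choice of $b(i,j)<i$. In contrast, the Edwards--Anderson model in a fixed dimension has $\kappa_N$ of order $N$.

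We now return to the setting of \cite{JR}. Divide the words into a fixed number $d$ of classes, with Hamiltonians $H^1_N,\dots,H^d_N$ and covariances $\Xi^1_N,\dots,\Xi^d_N$. All of them are defined on one probability space. Let
\[
\mu_N=2^{-N}\sum_\si\delta_{(H^1_N(\si)/N,\,\dots,\,H^d_N(\si)/N)}.
\]

\begin{thm}\label{ldp}
Assume \eqref{K} and $\kappa_N=o(N)$. Suppose that
\[
\Lambda(\beta)=\lim_N\frac1N\cP\Big(\sum_{l=1}^d\beta_l^2\,\Xi_N^l\Big)-\log2
\]
exists for every $\beta\in\mathbb R^d$, as it always does along a subsequence. Then almost surely $(\mu_N)$ satisfies the LDP at speed $N$ with the good rate function $\mathcal J(x)=\sup_\beta\{\beta\cdot x-\Lambda(\beta)\}$.
\end{thm}

\begin{proof}
The functions $\Lambda_N(\beta)=\frac1N\log\int e^{N\beta\cdot x}d\mu_N$ are convex, and their means are bounded on compact sets, uniformly in $N$. With Theorem \ref{main}, this gives the assertion about subsequences. By Gaussian concentration, $P(|\Lambda_N-E\Lambda_N|>\ep)\le2\exp(-\ep^2N/(2K|\beta|^2))$. Borel--Cantelli and convexity now show that, almost surely, $\Lambda_N\to\Lambda$ everywhere.

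The convex function $\Lambda$ is concave in $\beta_l^2$, because $\cP$ is an infimum of affine functions. So its partial derivative in $\beta_l$ exists when $\beta_l\ne0$. It also exists at $\beta_l=0$, since $\Lambda$ is Lipschitz in $\beta_l^2$. Thus $\Lambda$ is finite and differentiable everywhere, and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} applies.
\end{proof}

\section{Block Models}

Divide the sites into a fixed number $n$ of blocks $I_b$, with $|I_b|/N\to\pi_b>0$. Let $\bar x_b$ be the average of $x$ over $I_b$. Consider functions
\[
\zeta(y)=\sum_{s\subseteq\{1,\dots,n\}}\chi_s(y)\prod_{b\in s}1\{y_b=1\},
\]
where $\chi_s$ is a polynomial with nonnegative coefficients in the $y_b$, $b\notin s$. Constant $\chi_s$ give the Bolthausen--Kistler model, and the term $s=\emptyset$ is a multi-species mixed SK model. For paths $p_1,\dots,p_n$, put
\[
h(\bp)=\sum_b\pi_b\Psi(p_b),\qquad \vartheta(\zeta,\bp)=\frac1k\sum_j\big[\zeta(\one)-\zeta(\bp(j))\big].
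\]

\begin{thm}\label{block}
A centered Gaussian Hamiltonian with covariance $N\zeta(\overline{\si\tau})$ satisfies, almost surely,
\[
\lim_N\frac1N\log\sum_\si e^{H_N(\si)}=\inf_{k,\bp}\Big\{h(\bp)+\tfrac12\vartheta(\zeta,\bp)\Big\}.
\]
For $d$ independent Hamiltonians of this kind, $(\mu_N)$ almost surely satisfies the LDP with rate function
\[
\mathcal J(x)=\log2+\sup_{k,\bp:\,h(\bp)<\infty}\Big\{\sum_{l=1}^d\frac{x_l^2}{2\vartheta(\zeta_l,\bp)}-h(\bp)\Big\},
\]
where $0/0=0$.
\end{thm}

\begin{proof}
{\bf Step 1:} Expanding the polynomials gives a word model satisfying \eqref{K}, in which each $B_s$ is a union of blocks. In \eqref{kappa}, at most $2^n$ pairs receive weight from words whose $B_s$ meets $V(\mathcal M)$. Every other pair receives weight $O(1/N)$. Thus $\kappa_N=O(1)$. Uniformly on $[0,1]^N$, the multilinear covariance is
\[
\Xi(x)=N\sum_s\chi_s(\bar x)\prod_{b\in s}\prod_{i\in I_b}\frac{1+x_i}2+O(1).
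\]
In particular $\Xi(x)\ge N\zeta(\bar x)-O(1)$. Paths that are constant on blocks therefore give the upper bound for $\limsup F/N$.

\step2 By \eqref{nearopt}, there are arbitrarily small $\eta>0$ such that, for large $N$, some paths vanishing for $j<\eta k$ have value at most $F+(K+1)\eta N$. Average them over each block, and then raise the entries above $1-\ep$ to $1$. By convexity and Lemma \ref{round}, $\sum_i\Psi(p_i)$ increases by at most $2\ep^{1/3}\eta^{-2}N$, and each new term is at most $\eta^{-1}\log2$. Also
\[
\prod_{i\in I_b}\frac{1+x_i}2\le1\{\bar x_b>1-\ep\}+e^{-\ep|I_b|/2}.
\]
So $\Xi$ at the old paths is at most $N\zeta$ at the new ones, up to $o(N)$. Letting $N\to\infty$, $\ep\to0$ and $\eta\to0$ gives the lower bound.

Almost sure convergence follows as in Theorem \ref{ldp}. Apply that theorem, using the limit just found for $\sum\beta_l^2\zeta_l$, and take the supremum over $\beta$ first to get $\mathcal J$.
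\end{proof}

The constraints of \cite{JR} can be read off from $\mathcal J$. Take $\zeta_s=\prod_{b\in s}1\{y_b=1\}$ for each nonempty $s$. Since $\Psi$ is increasing, only the paths \eqref{zeroone} matter, and for these $\vartheta(\zeta_s,\bp)=\max_{b\in s}m_b$. With $A_t=\{b:1/m_b>t\}$, the expression under the supremum is
\[
\int_0^\infty\Big(\sum_{s\subseteq A_t}\frac{x_s^2}2-\sum_{b\in A_t}\pi_b\log2\Big)dt.
\]
Hence $\mathcal J(x)=\sum_sx_s^2/2$ if $\sum_{s\subseteq A}x_s^2/2\le\sum_{b\in A}\pi_b\log2$ for every $A$, and $\mathcal J(x)=\infty$ otherwise. This is the Gaussian case of \cite[Theorem 4.1]{JR}. With $n=1$ and $\zeta(y)=y^2/2$, the same formula is the LDP for the SK model. The difference is that paths with values strictly between $0$ and $1$ can now contribute.

\section{Remarks}

1. The bound on $|A_s|$ cannot be dropped from Theorem \ref{main}. For even $N$, take $H_N=\beta\sum_ig_i\prod_{j\ne i}\si_j$. Here $\kappa_N\le1$. A change of variables turns $H_N$ into a random field, so $F=NE\log(2\cosh\beta z)$. Replacing the products by tables on the same sets can only lower $\cP$. The resulting model is a REM on the configurations with $\prod\si_j=1$. By Theorem \ref{upper}, $\cP\ge N\beta\sqrt{2\log2}-o(N)$, which exceeds $F$ by order $N$ for large $\beta$.

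2. When $\kappa_N$ is not $o(N)$, the theorem produces a reweighting for which the formula fails. It does not say that the formula fails for every choice of weights.

3. The results of \cite{JR} allow non-Gaussian tables and a deterministic external field. We have not treated either. Gaussian disorder and invariance under spin flips are used both in (D) and in Theorem \ref{concave}.

\end{document}
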